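# Learning a deep conditional generative model from rough activations

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep ReLU network with well-conditioned Gaussian noise in every layer can be learned in total variation, whatever its inputs and weights, if the learner sees all internal activations exactly (Jalal, Kang, Uppal, Ramchandran and Price, 2023). We ask how accurately the activations have to be seen.

Their order of magnitude is enough. Suppose an adversary multiplies each activation by any factor between $1/\Lambda$ and $\Lambda$. A network with $p$ parameters can still be learned to error $\varepsilon$ from $O\big(p(\log\Lambda+\log^2(p/\varepsilon))/\varepsilon^2\big)$ samples. The bound has no further dependence on depth, inputs, weights or condition numbers, and it is optimal up to the logarithms. If the learner sees only which neurons fire, the sample bound previously known for exact activations still holds. The main tool is an entropy argument showing that the neurons that fire determine the shape of a typical linear region.

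## 1 Introduction

Consider a conditional generative model with $L$ hidden layers. Given an input $x^{(0)}=x$, it computes

$$u^{(\ell)}=W_\ell x^{(\ell-1)}+b_\ell+\mathcal N(0,\Sigma_\ell),\qquad x^{(\ell)}=\phi(u^{(\ell)}),\qquad y=u^{(L+1)}, \tag{1}$$

where $\phi$ is the ReLU. Jalal et al. [1] showed that one such layer can be learned in total variation (TV) with no assumption on its input distribution. A learner who sees every activation can therefore treat the layers separately. At width $w$ this takes $O\big(\frac{L^2w^2}{\varepsilon^2}\log\frac{Lw\kappa}{\varepsilon}\big)$ samples, where $\kappa$ bounds the condition numbers of the $\Sigma_\ell$.

This argument uses the activations as exact real numbers. Recorded activations are rounded, and a side channel may show only which neurons fired. Since the weights and inputs are unbounded, even a tiny relative error can dwarf the noise of a layer. Indeed, the layer-wise guarantee becomes impossible. If a neuron has pre-activation $\mathcal N(1,10^{-40})$ and no outgoing weights, ten significant digits do not determine its law in TV.

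The law of $(x,y)$ might still be learnable. *How much does the learner need to know about each neuron?*

**One Bit per Neuron.** Let $p=\Theta(Lw^2)$ be the number of parameters.

**Theorem 1.1** (Informal version of Theorem 4.1). *If each sample reveals $x$, $y$ and the set of neurons that fire, then $O\big(\frac{p}{\varepsilon^2}(L\log(w+1)+\log\frac p\varepsilon)\big)$ samples suffice for TV error $\varepsilon$.*

So the bound of [1] survives when each activation is replaced by one bit.

**Main Result: Rough Activations.** Orders of magnitude remove the factor of $L$.

**Theorem 1.2** (Informal version of Theorem 4.3). *If each sample reveals $x$, $y$ and every activation up to an adversarial factor of $\Lambda$, then $O\big(\frac p{\varepsilon^2}(\log\Lambda+\log^2\frac p\varepsilon)\big)$ samples suffice for TV error $\varepsilon$.*

Even with exact activations, $\Omega(p/\varepsilon^2)$ samples are necessary. One may thus discard the mantissa of every activation and lose at most logarithmic factors.

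### 1.1 Proof Approach

For a fixed firing pattern, the network is an affine function of its Gaussian seed. The seeds producing that pattern form a polyhedron, which we call its *cell*. The likelihood is a Gaussian integral over a slice of the cell.

We cannot discretize the unbounded parameters. Instead we find an ellipsoid that approximates the cell and is a low-degree rational function of the parameters. We then discretize the positions of the facets relative to this ellipsoid. If a typical seed is at relative distance at least $\tau$ from every facet, the resulting cover has log-size $O(p\log(1/\tau))$, up to lower-order terms.

**One-Bit Case.** We use a ball. A line meets at most $(w+1)^L$ cells, so $\tau\approx(w+1)^{-L}$. For sawtooth networks the cells really are exponentially thin.

**Rough Case.** The natural choice is the Dikin ellipsoid of interior-point methods, which weights each facet by the inverse square of its slack. For a firing neuron, the slack is its activation. A silent neuron reveals nothing about its slack, and the network may choose its cuts adaptively in the directions where information is missing.

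We show that omitting all silent neurons costs only a quasi-polynomial factor, at any depth. The proof tracks how much entropy the cell gains when smoothed at the scale of the ellipsoid. A cut can raise this quantity, but with comparable probability its neuron fires and the ellipsoid shrinks. After averaging over smoothing scales, the second effect dominates.

## 2 Contributions

1. We learn deep noisy ReLU networks in TV from adversarially distorted activations, with sample complexity near-linear in the number of parameters.
2. We show that firing patterns alone suffice for the sample bound of [1, Theorem 4.6], without its condition number assumption.
3. We prove that in a linear decision tree on a Gaussian point, the cuts answered "yes" control a typical cell up to a quasi-polynomial factor (Lemma 4.4).

## 3 Related Work

The closest work is [1], which extends the one-layer results of Wu, Dimakis and Sanghavi [2]. Without access to activations, Allen-Zhu and Li [3] learn deep generators under sparsity assumptions, and likelihood-based analyses such as [4] bound the weights. Learning from outputs alone is hard for statistical query algorithms [5].

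**Partial Observations.** Learning a Gaussian mean from convex sets containing the samples is studied in [6, 7], where the log-likelihood is concave. In our problem each coarsely observed layer is also the covariate of the next, and that argument does not apply. The value of exactly observed intermediate steps has been studied for autoregressive models [8, 9, 10]. We know of no earlier guarantee for (1) from inexact activations with unrestricted inputs and weights.

**Techniques.** Our estimator is a variant of the $\rho$-estimator of Baraud, Birgé and Sart [11, 12]. We count sign patterns of polynomials in successive rounds, as in [13, 14], and use the offset symmetrization of [15]. Counting affine pieces along a line is standard [16]. Lemma 4.4 resembles online row sampling [17], except that we cannot choose the sampling probabilities. A row is kept exactly when its neuron fires.

## 4 Main Results

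Let $d_0,\dots,d_{L+1}$ be the widths in (1), with $L\ge1$. Write the noise in layer $\ell$ as $B_\ell z^{(\ell)}$, where $B_\ell$ is any invertible matrix. The seed $z\sim\mathcal N(0,I_N)$ is independent of $x$, with $N=d_1+\dots+d_{L+1}$. The parameter $\theta=(W_\ell,b_\ell,B_\ell)_\ell$ has $p=\sum_{\ell\ge1}d_\ell(d_{\ell-1}+d_\ell+1)$ entries. We write $C$ for absolute constants.

Number the $J<N$ hidden neurons layer by layer. Let $u_j$ be their pre-activations and $\sigma_j=\mathbf 1\{u_j>0\}$. Complete samples $\omega_i=(x_i,u_i,y_i)$ are drawn i.i.d. under $\theta^*$, and the law of $x$ is arbitrary and unknown. Let $P_\theta$ be the law of $(x,\sigma,y)$ when $x$ has its true distribution. A TV bound for $P_\theta$ implies the same bound for $(x,y)$.

Fix $x$ and $\sigma$, and replace each $\phi(u_j)$ by $\sigma_ju_j$. Then $(u,y)=\mu+Az$, where the entries of $\mu$ and $A$ are polynomials in $\theta$ of degree at most $L+1$. The matrix $A$ is block triangular with diagonal blocks $B_\ell$, so it is invertible. Its row $a_j^T$ and the entry $\mu_j$ depend on $\sigma$ only through $\sigma_{<j}$. The likelihood is

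$$p_\theta(\sigma,y\mid x)=\frac{(2\pi)^{-N/2}}{|\det A|}\int_{\mathbb R^J} e^{-\|A^{-1}((v,y)-\mu)\|^2/2}\,\mathbf 1\{(2\sigma_j-1)v_j>0\ \forall j\}\,dv>0 .$$

**The Estimator.** Set $\eta=1/(nN)$ and $R^2=2N/\eta$. For *scales* $r\in(0,\infty]^J$, define $Q_0$, $c$ and $\Gamma$ by completing the square:

$$Q(v):=\|A^{-1}((v,y)-\mu)\|^2+\sum_j\frac{v_j^2}{r_j^2}=Q_0+(v-c)^T\Gamma^{-1}(v-c).$$

For a *margin* $\tau\in(0,1]$, the *trimmed likelihood* of $(x,\sigma,y)$ is

$$\underline p_\theta(r,\tau)=\frac{(2\pi)^{-N/2}}{|\det A|}\int e^{-Q(v)/2}\,\mathbf 1\Big\{Q(v)\le R^2,\ (2\sigma_j-1)v_j\ge\tau\sqrt{\Gamma_{jj}}\ \forall j\Big\}\,dv\ \le\ p_\theta. \tag{2}$$

The learner picks a margin, and scales for each sample. Let $\underline p_{\theta,i}$ be the resulting value on sample $i$. Put $\psi(a,b)=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}$, with $\psi(0,0)=0$, and

$$T(\theta,\theta')=\sum_{i=1}^n\psi(\underline p_{\theta,i},\underline p_{\theta',i}).$$

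The estimate $\widehat\theta$ is any point that minimizes $\sup_{\theta'}T(\theta,\theta')$ to within $1$. We analyze it in Appendix A.

### 4.1 One Bit per Neuron

Let $M=\prod_{\ell=1}^L(d_\ell+1)$.

**Theorem 4.1.** *Suppose the learner observes $(x_i,\sigma_i,y_i)$. For $\varepsilon,\delta\in(0,1/2)$,*

$$n=\Big\lceil\frac C{\varepsilon^2}\Big(p\log\frac{Mp}{\varepsilon}+\log\frac1\delta\Big)\Big\rceil$$

*samples give $d_{TV}(P_{\widehat\theta},P_{\theta^*})\le\varepsilon$ with probability $1-\delta$.*

Here all scales are infinite, and the margin comes from the next lemma. Both proofs are in Appendix B.

**Lemma 4.2.** *For all $\theta$, $x$, $j$ and $\tau>0$, we have $\Pr[\,|u_j|\le\tau\|a_j\|\,]\le N^{3/2}M\tau$.*

### 4.2 Rough Activations

**Theorem 4.3.** *Let $\Lambda\ge1$ be known. Suppose that for each sample the learner observes $x$, $y$ and readings $o_1,\dots,o_J$ with*

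$$\phi(u_j)/\Lambda\le o_j\le\Lambda\,\phi(u_j).$$

*The readings may be chosen by an adversary who knows $\theta^*$ and all the complete samples. For $\varepsilon,\delta\in(0,1/2)$,*

$$n=\Big\lceil\frac C{\varepsilon^2}\Big(p\log\Lambda+p\log^2\frac p\varepsilon+\log\frac1\delta\Big)\Big\rceil$$

*samples give $d_{TV}(P_{\widehat\theta},P_{\theta^*})\le\varepsilon$ with probability $1-\delta$.*

The proof rests on a statement about linear decision trees. Both are proved in Appendix C.

**Lemma 4.4** (The firing neurons control the cell). *Let $z\sim\mathcal N(0,I_N)$ with $N\ge2$. For $j\le J\le N$, let $u_j=\mu_j+a_j^Tz$ and $\sigma_j=\mathbf 1\{u_j>0\}$. Suppose that $(\mu_j,a_j)$ is a function of $\sigma_{<j}$, and that $a_1,\dots,a_J$ are always linearly independent. Define*

$$\rho_j=\mathbb E[u_j\mid\sigma_{<j},\sigma_j=1],\qquad H_j=I+\sum_{i\le j}\sigma_i\frac{a_ia_i^T}{\rho_i^2},$$

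$$\nu_j^2=a_j^TH_{j-1}^{-1}a_j,\qquad s_j^2=\operatorname{Var}(u_j\mid\sigma_{<j}).$$

*Then, with $\alpha=1/(15\log(eN^2))$, every $j$ satisfies $\mathbb E(\nu_j/s_j)^\alpha\le CN$.*

Here $s_j$ is the true width of the current cell in direction $a_j$, and $\nu_j$ is the width predicted by the firing neurons alone.

**Comparison to [1].** At width $w$ and constant confidence, the bounds are as follows.

| Observed at each neuron | Samples, times $\varepsilon^2$ |
|---|---|
| Exact activation [1] | $L^2w^2\log(Lw\kappa/\varepsilon)$ |
| Whether it fires | $L^2w^2\log(w+1)+Lw^2\log(1/\varepsilon)$ |
| Activation within a factor $\Lambda$ | $Lw^2\big(\log\Lambda+\log^2(Lw/\varepsilon)\big)$ |

The estimator of [1] is the ordinary MLE, and it also learns the law of the exact activations. As noted in the introduction, rough readings cannot provide that.

**Lower Bounds.** The next proposition is proved in Appendix D.

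**Proposition 4.5.** *Let all widths equal $w\ge6$, and let $\varepsilon$ be below an absolute constant. Learning the law of $(x,y)$ to TV error $\varepsilon$ with probability $2/3$ requires $\Omega(p/\varepsilon^2)$ samples, even with exact activations.*

## 5 Limitations

Our results concern sample complexity, and we give no efficient algorithm for computing $\widehat\theta$. We assume that the architecture is known and that $x$ and $y$ are exact. Multiplicative errors preserve zeros, so we do not cover readings that misreport whether a neuron fired. We do not know whether the factor of $L$ in Theorem 1.1 is necessary.

## 6 Conclusions

Distribution-free learning of deep conditional generative models does not depend on seeing activations precisely. At constant depth, the firing pattern gives the optimal sample complexity up to logarithms. At any depth, orders of magnitude do.

## A Analysis of the Estimator

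Write $p^*=p_{\theta^*}$. Let $d_H^2(\theta)=\frac12\mathbb E(\sqrt{p_\theta/p^*}-1)^2$ be the squared Hellinger distance, so that $d_{TV}(P_\theta,P_{\theta^*})\le\sqrt2\,d_H(\theta)$. For $a,b>0$ we have $\psi(a,b)=\tanh(\frac14\log\frac ba)$.

We first record two properties of (2). The matrix $\Gamma^{-1}$ is the leading $J\times J$ block of $A^{-T}(I+\sum_ia_ia_i^T/r_i^2)A^{-1}$. The inverse of a principal block is dominated by the same block of the inverse, so

$$\Gamma_{jj}\le a_j^T\Big(I+\sum_i a_ia_i^T/r_i^2\Big)^{-1}a_j. \tag{3}$$

If $r\le r'\le\lambda r$ coordinatewise with $\lambda\ge1$, then passing from $r$ to $r'$ decreases $Q$ and multiplies each $\Gamma_{jj}$ by at most $\lambda^2$. Hence

$$\underline p_\theta(r,\tau)\le\underline p_\theta(r',\tau/\lambda). \tag{4}$$

A *scale rule* is a fixed measurable map $\omega\mapsto r(\omega)$. It may use the unobserved part of the sample.

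**Lemma A.1** (Cover). *Fix a scale rule $r$ and a margin $\tau$. There are functions $f_\theta(\omega)\in[-1,1)$ such that*

$$\psi(p^*,\underline p_\theta(r,\tau))-2/n\ \le\ f_\theta\ \le\ \psi(p^*,p_\theta).$$

*On any $2n$ samples, the vector $(f_\theta(\omega_i))_i$ takes at most $e^D$ values as $\theta$ varies, where $D=Cp\log(nN/\tau)$.*

*Proof.* Let $\varsigma_j=2\sigma_j-1$, and put

$$t_j=\frac{\varsigma_jc_j}{\sqrt{\Gamma_{jj}}},\qquad K_{jk}=\frac{\varsigma_j\varsigma_k\Gamma_{jk}}{\sqrt{\Gamma_{jj}\Gamma_{kk}}},\qquad V=\frac{(2\pi)^{(J-N)/2}\sqrt{\det\Gamma}}{|\det A|}.$$

For $g\sim\mathcal N(0,I_J)$, let $\Pi(t,K)=\Pr[t+K^{1/2}g\ge\tau\mathbf 1,\ \|g\|\le R]$. A change of variables gives

$$\underline p_\theta\le Ve^{-Q_0/2}\,\Pi(t,K)\,\mathbf 1\{Q_0\le R^2\},\qquad Ve^{-Q_0/2}\Pr[t+K^{1/2}g>0]\le p_\theta. \tag{5}$$

**Rounding.** Let $\xi=\tau^2/(16NR^2)\le1/n$. The *signature* of $(\theta,\omega)$ records how each of $t_j$, $K_{jk}$ and $Q_0$ compares with each point of the grid $\xi\mathbb Z\cap[-2R^2,2R^2]$. Let $\overline\Pi$ be the supremum of $\Pi(t',K')$ over all vectors $t'$ and correlation matrices $K'$ consistent with the signature. We claim that

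$$\overline\Pi\le\Pr[t+K^{1/2}g>0]. \tag{6}$$

Suppose $\|g\|\le R$ and $t'+K'^{1/2}g\ge\tau\mathbf 1$. All coordinates of $K^{1/2}g$ and $K'^{1/2}g$ lie in $[-R,R]$. In particular $t'_j>-R$, so either $t_j>R$ or $|t_j-t'_j|\le\xi$. In the first case $t_j+(K^{1/2}g)_j>0$. In the second case, the operator norm bound

$$\|K^{1/2}-K'^{1/2}\|\le\|K-K'\|^{1/2}\le\sqrt{N\xi}$$

gives $t_j+(K^{1/2}g)_j\ge\tau-\xi-R\sqrt{N\xi}>0$. This proves (6).

Let $\overline Q$ be $Q_0$ rounded up to the grid, and let $F_\theta=Ve^{-\overline Q/2}\,\overline\Pi$. Set $F_\theta=0$ if $Q_0$ lies above the grid. By (5) and (6),

$$e^{-\xi/2}\underline p_\theta\le F_\theta\le p_\theta .$$

Define $f_\theta$ as $\psi(p^*,F_\theta)$ rounded down to a multiple of $1/n$. It satisfies both inequalities of the lemma.

**Counting.** We use Warren's bound in the following form, which follows from [13]: $k$ polynomials of degree at most $\Delta$ in $p$ variables have at most $(8e\Delta k)^p$ sign vectors in $\{-1,0,1\}^k$.

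For fixed $\omega$, the quantities $c$, $\Gamma$, $Q_0$ and $V^2$ are rational functions of $\theta$ of degree $N^{O(1)}$, by Cramer's rule. Their denominators can be taken positive. Each comparison in a signature is therefore decided by the signs of two polynomials of degree $N^{O(1)}$. The signatures on $2n$ samples involve $O(nN^2R^2/\xi)$ comparisons, so they divide the parameters into at most $(nN/\tau)^{Cp}$ classes.

Within one class, $F_\theta(\omega_i)$ is a constant multiple of $V$. Hence $f_\theta(\omega_i)$ is decided by comparing $V^2$ with $O(n)$ constants. A second use of Warren's bound gives at most $(nN)^{Cp}$ vectors per class. $\square$

**Lemma A.2** (Concentration). *With probability $1-\delta/2$, every $\theta$ satisfies*

$$\sum_{i=1}^n f_\theta(\omega_i)\le-\frac n6d_H^2(\theta)+8\Big(D+\log\frac2\delta\Big).$$

*Proof.* For $\zeta\ge0$ and $f=\frac{\zeta-1}{\zeta+1}$,

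$$\frac{\zeta^2-1}4-f=\frac{(\zeta-1)^2(\zeta+3)}{4(\zeta+1)}\ge\max\Big\{\frac{(\zeta-1)^2}4,\ \frac34f^2\Big\}.$$

Taking $\zeta^2=p_\theta/p^*$ gives $\mathbb Ef_\theta\le\mathbb E\psi(p^*,p_\theta)\le-d_H^2(\theta)/2$. Taking $f=f_\theta$, for which $\zeta^2\le p_\theta/p^*$, gives $\frac34\mathbb Ef_\theta^2\le-\mathbb Ef_\theta$.

Let $g_\theta=f_\theta+f_\theta^2/4$. Since $g_\theta^2\le2f_\theta^2$,

$$f_\theta\le g_\theta-g_\theta^2/8,\qquad \mathbb E[g_\theta+g_\theta^2/8]\le\mathbb E[f_\theta+f_\theta^2/2]\le\tfrac13\mathbb Ef_\theta. \tag{7}$$

Put $X_\theta=\sum_i(g_\theta-g_\theta^2/8)(\omega_i)-n\,\mathbb E[g_\theta+g_\theta^2/8]$. Draw a ghost sample $\omega'_i$ and random signs $\epsilon_i$, and write $g_i=g_\theta(\omega_i)$ and $g_i'=g_\theta(\omega_i')$. By Jensen's inequality and symmetry,

$$\mathbb E\sup_\theta e^{X_\theta/8}\le\mathbb E\sup_\theta\exp\sum_i\Big(\frac{\epsilon_i(g_i-g_i')}8-\frac{g_i^2+g_i'^2}{64}\Big).$$

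Given both samples, the supremum has at most $e^D$ distinct terms. Each has mean at most $1$ over the signs, because $\cosh\frac{g_i-g_i'}8\le\exp\frac{g_i^2+g_i'^2}{64}$. Markov's inequality and (7) finish the proof. $\square$

**Lemma A.3** (Reduction). *Suppose there are scale rules $r^\pm$ and margins $\tau^\pm$ with the following properties.*

- *(i) On every sample $i$ and for every $\theta$, $\ \underline p_\theta(r^-,\tau^-)\le\underline p_{\theta,i}\le\underline p_\theta(r^+,\tau^+)$.*
- *(ii) The deficit $\beta(\omega)=1-\underline p_{\theta^*}(r^-,\tau^-)/p^*$ has $\mathbb E\beta\le11/n$.*

*Then with probability $1-\delta$,*

$$d_H^2(\widehat\theta)\le\frac Cn\Big(p\log\frac{nN}{\tau^+}+\log\frac1\delta\Big).$$

*Proof.* Since $\beta\in[0,1]$, we have $\mathbb E\exp\sum_i\beta(\omega_i)\le e^{11(e-1)}$. So $\sum_i\beta(\omega_i)\le19+\log(2/\delta)$ with probability $1-\delta/2$.

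For every $b\ge0$,

$$\psi((1-\beta)p^*,b)\le\psi(p^*,b)+4\beta .$$

This is trivial for $\beta\ge1/2$, and otherwise follows from the $\tanh$ formula. Apply Lemmas A.1 and A.2 to $(r^+,\tau^+)$. By (i), with probability $1-\delta$,

$$T(\theta^*,\theta)\le\sum_i\Big(f_\theta(\omega_i)+\frac2n+4\beta(\omega_i)\Big)\le-\frac n6d_H^2(\theta)+E\qquad\text{for all }\theta,$$

where $E=C(D+\log(1/\delta))$. The two events we used depend only on the complete samples, so the readings cannot affect them.

By antisymmetry of $T$ and the definition of $\widehat\theta$,

$$\frac n6d_H^2(\widehat\theta)-E\le T(\widehat\theta,\theta^*)\le\sup_\theta T(\theta^*,\theta)+1\le E+1.\qquad\square$$

To check (ii) we use the following identity. Given $(x,\sigma,y)$, draw $v$ independently of $u$ from the true conditional law of $u$. Then $(x,v,y)$ is distributed as a complete sample, and it has the same pattern $\sigma$. Call its seed $z'$. By (2),

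$$1-\mathbb E\beta=\mathbb E\Big[e^{-\frac12\sum_j(v_j/r_j^-)^2}\,\mathbf 1\Big\{\|z'\|^2+\sum_j(v_j/r_j^-)^2\le R^2,\ |v_j|\ge\tau^-\sqrt{\Gamma_{jj}}\ \forall j\Big\}\Big], \tag{8}$$

where $\Gamma$ is computed from $\theta^*$ and $r^-(\omega)$. By Markov's inequality, $\Pr[\|z'\|^2>N/\eta]\le\eta$.

## B Proofs for One Bit per Neuron

*Proof of Lemma 4.2.* Restrict $z$ to a line parallel to the $k$-th axis. On an interval where the pattern of the earlier layers is constant, layer $\ell$ is affine and adds at most $d_\ell$ breakpoints. So the line splits into at most $M$ intervals, inside each of which $\sigma$ is constant and $u_j$ has slope $a_{jk}$.

On one interval, the set where $a_{jk}\ne0$ and $|u_j|\le\tau\sqrt N|a_{jk}|$ has length at most $2\tau\sqrt N$. Its Gaussian measure is at most $\tau\sqrt N$. Since $0<\|a_j\|\le\sqrt N\max_k|a_{jk}|$, the claim follows from Fubini's theorem and a sum over intervals and over $k$. $\square$

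*Proof of Theorem 4.1.* Use infinite scales and margin $\tau=\eta/(N^{3/2}M)$. With $r^\pm=\infty$ and $\tau^\pm=\tau$, condition (i) of Lemma A.3 is an equality. By (3), $\Gamma_{jj}\le\|a_j\|^2$. Lemma 4.2 and (8) then give $\mathbb E\beta\le(N+1)\eta\le2/n$. Therefore

$$d_H^2(\widehat\theta)\le\frac Cn\big(p\log(nNM)+\log(1/\delta)\big).$$

Since $N\le p$, this is at most $\varepsilon^2/2$ for the stated $n$. $\square$

## C Proofs for Rough Activations

We need two standard facts about a real random variable with a log-concave density. The density is at most the reciprocal of the standard deviation [18, Lemma 5.5]. If the variable is nonnegative, its variance is at most the square of its mean [19].

**Lemma C.1.** *Let $u$ have a log-concave density and standard deviation $s$. Let $q=\Pr[u>0]>0$ and $\rho=\mathbb E[u\mid u>0]$. Then $\rho\ge qs/4$, and for all $t>0$,*

$$\Pr[0<u\le t]\le2qt/\rho,\qquad\Pr[|u|\le t]\le2q\,(e^{2t/\rho}-1).$$

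*Proof.* The density bound gives $\Pr[0<u\le qs/2]\le q/2$, so $\rho\ge qs/4$.

The function $S(t)=\Pr[u>t]$ is log-concave. Take $0<t\le\rho/2$, so that $S(t)>0$, and write $S(t)=qe^{-b}$. If $b>0$, then $S(t')\le qe^{-bt'/t}$ for $t'\ge t$. Hence

$$\rho=\frac1q\int_0^\infty S\le t+\frac tb,$$

and so $b\le2t/\rho$. This gives the first inequality, which is trivial for $t>\rho/2$. By concavity of $\log S$, it also gives $S(-t')\le qe^{2t'/\rho}$ for every $t'>0$. Adding the bounds on the two sides of $0$ gives the second inequality. $\square$

### C.1 Proof of Lemma 4.4

Let $h$ denote differential entropy and $I(\cdot\,;\cdot)$ mutual information. Fix a value of $\sigma_{\le j}$. Let $Z$ have the conditional law of $z$, which is a Gaussian restricted to a polyhedron and hence log-concave. Let $G\sim\mathcal N(0,I_N)$ be independent of $Z$. With $H=H_j$, define

$$Y_t=Z+tH^{-1/2}G,\qquad\Delta(t)=h(Y_t)-h(Z)=I(G;Y_t),\qquad\Phi_j=\alpha^2\int_0^\infty\Delta(t)\,\frac{dt}{t^{1+\alpha}}.$$

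All entropies below are finite, because the variables have bounded densities and finite variances. Note that $\alpha\le1/4$. For $j=0$ we have $\Delta(t)=\frac N2\log(1+t^2)$, which gives $\Phi_0\le2N$.

Now condition on $\sigma_{<j}$, so that $H=H_{j-1}$. Drop the index from $u_j,a_j,\rho_j,\nu_j,s_j$, and let $q=\Pr[u>0]$. Linear independence of the cuts gives $0<q<1$. Observe that $\mu_j+a^TY_t=u+t\nu g$, where $g$ is a standard Gaussian independent of $u$.

**The potential bounds the width ratio.** By data processing,

$$\Delta(t)\ge I(G;a^TY_t)=h(u+t\nu g)-h(u)\ge\log(t\nu/s).$$

The last step uses $h(u+t\nu g)\ge h(t\nu g)$ and the fact that Gaussians maximize entropy for a given variance. Since also $\Delta\ge0$, integration gives

$$\Phi_{j-1}\ge(\nu/s)^\alpha. \tag{9}$$

**Cost of a cut.** Reveal $\sigma_j$, but keep $H$ unchanged for now. The expected change in $\Delta(t)$ is

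$$I(\sigma_j;Z)-I(\sigma_j;Y_t)=\operatorname{Ent}(\sigma_j\mid Y_t),$$

where $\operatorname{Ent}$ is Shannon entropy. The equality holds because $\sigma_j$ is a function of $Z$.

Consider two ways of guessing $\sigma_j$ from $Y_t$. Guessing $0$ fails with probability $q$. Guessing from the sign of $u+t\nu g$ fails only if $|u|\le t\nu|g|$. For $t\nu\le\rho$, Lemma C.1 and convexity bound this probability by

$$2q\,\mathbb E\big[e^{2t\nu|g|/\rho}-1\big]\le2q\,\frac{t\nu}\rho\,\mathbb Ee^{2|g|}\le30q\,\frac{t\nu}\rho.$$

So some guess fails with probability at most $q\lambda_t$, where $\lambda_t=\min(1,30t\nu/\rho)$. Binary entropy is at most $x\log(e/x)$, which increases on $[0,1]$. Fano's inequality therefore gives

$$\operatorname{Ent}(\sigma_j\mid Y_t)\le q\lambda_t\log\frac e{q\lambda_t}.$$

Integrating over $t$, the expected increase in the potential is at most

$$\alpha^2q\Big(\frac{30\nu}\rho\Big)^\alpha\Big[\frac{\log(e/q)}{1-\alpha}+\frac1{(1-\alpha)^2}+\frac{\log(e/q)}\alpha\Big]\ \le\ 5\alpha\,q\log\frac eq\,\Big(\frac\nu\rho\Big)^\alpha. \tag{10}$$

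**Gain when the neuron fires.** Condition further on $\sigma_j=1$, and replace $H$ by $H'=H+aa^T/\rho^2$. By the Sherman–Morrison formula,

$$H^{-1}=H'^{-1}+mm^T\quad\text{with}\quad m=\frac{H^{-1}a}{\sqrt{\rho^2+\nu^2}},\qquad\text{and}\qquad a^TH'^{-1}a\le\rho^2.$$

Let $Y_t'=Z+tH'^{-1/2}G$. We can realize $Y_t$ as $Y'_t+tg'm$, where $g'$ is an independent standard Gaussian. Thus $\Delta(t)$ decreases by

$$h(Y_t)-h(Y_t')=I(g';Y_t)\ge I(g';a^TY_t)=h(a^TY_t)-h(a^TY_t').$$

This decrease is nonnegative for all $t$. The variable $a^TY_t$ has an independent Gaussian summand of variance $t^2\nu^2$. For $t\le1$, the variable $a^TY'_t$ has variance at most $\operatorname{Var}(u\mid u>0)+\rho^2\le2\rho^2$. So for $t\le1$ the decrease is at least $\log(kt)$, where $k=\nu/(\sqrt2\rho)$.

If $k\ge1$, the potential therefore decreases by at least

$$\alpha^2\int_{1/k}^1\log(kt)\,\frac{dt}{t^{1+\alpha}}=k^\alpha-1-\log k^\alpha\ \ge\ \frac{k^\alpha}2-1\ \ge\ \frac13\Big(\frac\nu\rho\Big)^\alpha-1. \tag{11}$$

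If $k<1$, the last expression is negative, so it is again a lower bound on the decrease.

**Putting the two together.** The gain (11) occurs with probability $q$. With (10), this gives

$$\mathbb E[\Phi_j\mid\sigma_{<j}]\le\Phi_{j-1}+1+q\Big(\frac\nu\rho\Big)^\alpha\Big(5\alpha\log\frac eq-\frac13\Big).$$

If $q\ge N^{-2}$, the last term is at most $0$ by the choice of $\alpha$. If $q<N^{-2}$, then $\rho\ge qs/4$ and (9) bound it by

$$Cq^{1-\alpha}\log(e/q)\,\Phi_{j-1}\le C\sqrt q\,\Phi_{j-1}\le\frac CN\Phi_{j-1}.$$

Hence $\mathbb E\Phi_j\le(1+C/N)\,\mathbb E\Phi_{j-1}+1$. Since $\Phi_0\le2N$ and $j\le N$, we get $\mathbb E\Phi_j\le CN$. The lemma follows from (9). $\square$

### C.2 Proof of Theorem 4.3

The readings determine $\sigma$. Apply Lemma 4.4 to the true network, conditionally on $x$. Then $a_j$, $\rho_j$, $H_j$ and $\nu_j$ are functions of $(x,\sigma)$. With $C$ the constant of that lemma, let

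$$\tau_0=\eta\,\Big(\frac\eta{CN}\Big)^{1/\alpha}.$$

Markov's inequality gives $\Pr[\tau_0\nu_j>\eta s_j]\le\eta$. The density bound gives $\Pr[|u_j|\le\eta s_j]\le2\eta$. Therefore

$$\Pr[\,|u_j|<\tau_0\nu_j\,]\le3\eta. \tag{12}$$

Lemma C.1 and Markov's inequality also give

$$\Pr\big[\sigma_j=1,\ u_j\notin[\eta\rho_j,\rho_j/\eta]\big]\le3\eta. \tag{13}$$

**Choice of scales.** Silent neurons get infinite scales throughout. For firing neurons, the learner uses the scale $\widehat r_j$ below, with margin $\widehat\tau$:

$$r_j^-=\eta^{-3}u_j,\qquad\widehat r_j=\eta^{-3}\Lambda o_j,\qquad r_j^+=\eta^{-3}\Lambda^2u_j,$$

$$\tau^-=\eta^4\tau_0,\qquad\widehat\tau=\tau^-/\Lambda^2,\qquad\tau^+=\tau^-/\Lambda^4.$$

Whatever the adversary does, $r^-\le\widehat r\le\Lambda^2r^-$ and $\widehat r\le r^+\le\Lambda^2\widehat r$. So (4) gives condition (i) of Lemma A.3.

**The deficit.** Take $v$ as in (8). Apply (13) to both $u$ and $v$, and (12) to $v$. Outside an event of probability $(9N+1)\eta$, the following all hold:

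- $u_j,v_j\in[\eta\rho_j,\rho_j/\eta]$ for every firing $j$;
- $|v_j|\ge\tau_0\nu_j$ for every $j$;
- $\|z'\|^2\le N/\eta$.

The first item gives $v_j/r_j^-\le\eta$ for firing $j$. So $\sum_j(v_j/r_j^-)^2\le N\eta^2$, and the norm constraint in (8) holds. It also gives $r_j^-\le\eta^{-4}\rho_j$, and hence $I+\sum_ia_ia_i^T/(r_i^-)^2\succeq\eta^8H_J$. By (3) and $H_J\succeq H_{j-1}$,

$$\tau^-\sqrt{\Gamma_{jj}}\le\tau_0\sqrt{a_j^TH_J^{-1}a_j}\le\tau_0\nu_j\le|v_j|\qquad\text{for all }j.$$

Thus the indicator in (8) equals $1$ outside the exceptional event, and

$$\mathbb E\beta\le(9N+1)\eta+N\eta^2/2\le11/n .$$

This is condition (ii).

**Conclusion.** We have $\log(1/\tau^+)\le4\log\Lambda+C\log N\log(nN)$. By Lemma A.3, with probability $1-\delta$,

$$d_H^2(\widehat\theta)\le\frac Cn\Big(p\log\Lambda+p\log N\log(nN)+\log\frac1\delta\Big).$$

Let $X=\log\Lambda+\log^2(p/\varepsilon)+p^{-1}\log(1/\delta)$ and $n=\lceil C_1pX/\varepsilon^2\rceil$. Since $N\le p$, we have $\log N\log(nN)\le C(X+\log^2C_1)$. For a large absolute constant $C_1$, this gives $d_H^2(\widehat\theta)\le\varepsilon^2/2$. $\square$

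## D Proof of the Lower Bound

Let $m=\lfloor w/3\rfloor-1$. Take unknown matrices $S_1,\dots,S_L\in\{\pm1\}^{m\times m}$ and a number $\gamma\le m^{-1/2}$. The input is $x=(e_k,c,|c-1|)$ padded with zeros, where $(k,c)$ is uniform on $[m]\times[L]$. Hidden layer $\ell$ uses $3m+3\le w$ neurons:

- $m+1$ neurons copy $(e_k,c)$.
- Two neurons compute $\phi(\pm(c-\ell-1))$. Their sum supplies $|c-\ell-1|$ to the next layer.
- $m$ *signal* neurons have pre-activation $\gamma S_\ell e_k+U(1-2|c-\ell|)\mathbf 1+\mathcal N(0,I)$, where $U$ is large.
- $m$ neurons carry the sum of the signal activations of all earlier layers.

The first $m$ outputs are the sum of all signal activations plus $\mathcal N(0,I)$. Unused neurons and outputs are pure noise. The other hidden neurons have noise variance $U^{-4}$.

Let $U\to\infty$. With probability tending to $1$, the signal neurons fire in layer $c$ and nowhere else. Up to vanishing TV error, their values there are $U\mathbf 1+\zeta$, with $\zeta\sim\mathcal N(\gamma S_ce_k,I)$. No other neuron has weights that depend on $S$. So a sample with exact activations can be simulated from $(k,c,\zeta)$ with vanishing TV error. Also, given $(k,c)$, the first $m$ outputs minus $U\mathbf 1$ converge in TV to $\mathcal N(\gamma S_ce_k,2I)$.

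By the Gilbert–Varshamov bound, there are $2^{\Omega(Lm^2)}$ choices of $S$ that pairwise differ in a constant fraction of their entries. A column with $t$ differing entries gives conditional TV distance $\Omega(\gamma\sqrt t)\ge\Omega(\gamma t/\sqrt m)$. Averaging over $(k,c)$, the laws of $(x,y)$ are pairwise $\Omega(\gamma\sqrt m)$ apart for large $U$.

Take $\gamma=C\varepsilon/\sqrt m$, so that this separation exceeds $2\varepsilon$. A successful learner then identifies $S$. The laws of $(k,c,\zeta)$ have pairwise KL divergence at most $2\gamma^2m=O(\varepsilon^2)$. Fano's inequality, or the two-point bound when $Lm^2$ is below a constant, gives $n=\Omega(Lm^2/\varepsilon^2)=\Omega(p/\varepsilon^2)$. $\square$
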